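# The Minimax Value of Counterfactual Annotation in Sequential Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual annotations supplement logged data with judgments about actions that were not taken. We determine how much a budget of biased annotations can improve off-policy evaluation in a Markov decision process, over all estimators and all adaptive purchasing rules. Consider $n$ episodes logged with known propensities, $S$ states per step, horizon $H\gtrsim\log S$, and coverage coefficient $C$. The sources matter only through $\eta$, the accuracy that the budget could buy for a single value. For $\eta\ge(SH)^{-1/3}$, the minimax error is, up to universal constants,
$$\min\Big\{\eta,\ \sqrt{\frac Cn}+\eta\,\frac{CSH}{n\log(SH)}\Big\}.$$
Without annotations, accuracy $\varepsilon$ therefore takes $\Theta\big(C/\varepsilon^2+CSH/(\varepsilon\log(SH))\big)$ episodes, which is sublinear in the number of states. For independent transitions from an unknown distribution, we prove the same sample complexity with $SH$ replaced by the number of state-action pairs.

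## 1 Introduction

Off-policy evaluation (OPE) asks how well a target policy would perform, given data generated by another policy. When the log says little about some decisions, an expert or a language model can be asked what their outcome would have been. These answers cost money and may be biased.

Xiang, Eshragh, Li and Wang [1] study how to allocate such annotations. They optimize the variance of one doubly robust estimator in a contextual bandit, and they leave sequential problems open. Behind their work lies a question that does not depend on the estimator: how much accuracy can an annotation budget buy, and where should it be spent?

The answer changes in the sequential setting. In a contextual bandit with known propensities, importance sampling has root-$n$ error regardless of the number of contexts. Over a long horizon, pieces of different episodes must be joined, and gaps in the log create a second source of error. We identify this error sharply and show how annotations reduce it. There are three contributions.

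**(I) The value of a budget.** We prove upper and lower bounds at every sample size and budget. They match up to constants outside one narrow window, where they differ by an iterated logarithm. The case without annotations gives the sample complexity of tabular OPE from episodes with known propensities.

**(II) An optimal acquisition rule.** We propagate importance weights through the log, stop them where they become too large, and annotate the stopped weight. A relative-entropy argument shows that the stopped weight is smaller, by a logarithmic factor, than the usual bound on the mass missed by the empirical model.

**(III) Unknown propensities.** For independent transitions, we determine the minimax error up to constants jointly in the sample size, coverage, horizon, and numbers of states and actions.

## 2 Related Work

Tang and Wiens [2] introduced annotations that report the target policy's action value, and we adopt this model. Imperfect annotations are incorporated into doubly robust estimators in [3] and allocated in [1]. Chae et al. [4] allocate expert labels for factual rewards. These works analyze particular estimators and do not give a finite-sample minimax characterization.

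In tabular OPE, marginalized importance sampling and model-based estimators avoid exponential dependence on the horizon [5, 6, 7]. Their guarantees depend on the smallest visitation probability and do not cover logs in which most states are unseen. Jia et al. [8] prove exponential lower bounds for trajectory data under function approximation, but do not determine the tabular rate.

Logarithmic gains over plug-in estimation are known for distribution properties [12, 13, 20] and multi-armed bandits [9]. For one decision with $S$ contexts, fixed overlap and unknown propensities, Zeng et al. [10] proved the lower bound $n^{-1/2}+S/(n\log n)$. Tan and Syrgkanis [11] matched it. These are the closest earlier results. To our knowledge, no such gain was known for long horizons.

Our proofs use several existing ideas: switching at large weights [14], rejection sampling of logged transitions [15], pilot-based subsampling to remove dependence [16], size-biasing [17], and the link between importance weights and relative entropy [18]. In §6, truncating a product by its total cost follows an idea of Sherstov [19], and the lower bound adapts the moment matching of [13].

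## 3 Problem Formulation

The state space has disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each with at most $S$ states, followed by a terminal state $\bot$. There are $A$ actions. Each pair $(s,a)$ has an unknown law for its *outcome* $(r,s')$, where $r\ge0$ and $s'$ lies in the next layer. Rewards along every possible path sum to at most one.

The target policy $\pi_e$ and behavior policy $\pi_b$ are known and Markov, and $\pi_b(a|s)>0$ whenever $\pi_e(a|s)>0$. Let $V,Q$ be the value functions of $\pi_e$. We wish to estimate $v=V(s_1)$ from $n$ independent episodes of $\pi_b$. Write $d$ and $\mu$ for visitation probabilities under $\pi_e$ and $\pi_b$. We assume, for a known $C\ge1$, that
$$d(s,a)\le C\mu(s,a)\qquad\text{for all }(s,a).\tag{1}$$

Source $k\in\{1,\dots,K\}$ has a known cost $c_k>0$ and a known bias bound $\delta_k$. A query at $(s,a)$ returns an independent draw in $[0,1]$ whose mean is within $\delta_k$ of $Q(s,a)$. Its law is otherwise unknown. A procedure sees the log, makes adaptive queries of total cost at most $\kappa$, and outputs $\hat v$. Its benchmark is
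$$\mathcal R=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb E|\hat v-v|,$$
where an instance comprises the environment, the policies and the source laws. Put
$$\alpha=\frac Cn,\qquad D=SH,\qquad \eta=\min\Big\{1,\ \min_k\big(\delta_k+\sqrt{c_k/\kappa}\big)\Big\}.$$
With no budget, $\eta=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

## 4 Minimax Error and Regimes of Annotation Value

**Theorem 1 (Minimax value of annotation).** *For all parameter values,*
$$\mathcal R\lesssim\min\Big\{\eta,\ \sqrt{\frac Cn}+\frac{\eta\,CD}{n\log\big(e+D\eta^2/\log(eD)\big)}\Big\}.\tag{2}$$
*If $S\ge4$, $A\ge2$, $C\ge4$ and $H\ge32\log(e+S\eta^2)$, then*
$$\mathcal R\gtrsim\min\Big\{\eta,\ \sqrt{\frac Cn}+\frac{\eta\,CD}{n\log(e+D\eta^2)}\Big\}.\tag{3}$$

The bounds agree up to constants unless $1<D\eta^2<\log^2(eD)$. In that window their ratio is $O(\log\log D)$. Appendices B and C give the proofs.

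Assume the conditions of (3) and $\eta\ge D^{-1/3}$. Then there are three regimes.

| Regime | Sample size | Without annotations | With annotations |
|---|---|---|---|
| I | $n\le \frac{CD}{\log D}$ | $1$ | $\eta$ |
| II | $\frac{CD}{\log D}\le n\le \frac{CD^2}{\log^2D}$ | $\frac{CD}{n\log D}$ | $\sqrt{\frac Cn}+\frac{\eta\, CD}{n\log D}$ |
| III | $n\ge \frac{CD^2}{\log^2D}$ | $\sqrt{\frac Cn}$ | $\sqrt{\frac Cn}$ |

In Regime I the log does not improve the worst-case rate, and in Regime III the annotations do not. In Regime II the two errors multiply, so a biased annotator can support an estimate far more accurate than its own bias. Solving for $n$ gives the following result.

**Corollary 1 (Sample complexity).** *Under the same conditions, let $\varepsilon$ be at most a small universal multiple of $\eta$. The number of episodes necessary and sufficient for $\mathcal R\le\varepsilon$ is*
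$$n\asymp\frac C{\varepsilon^2}+\frac{\eta\,CSH}{\varepsilon\log(SH)}.$$

## 5 Budget-Constrained Acquisition

### 5.1 Annotating a Residual Measure

Each of our procedures uses the log to compute a partial value and a nonnegative *residual measure* $\rho$ on states. Annotations then estimate $\rho V=\sum_s\rho(s)V(s)$. Write $|\rho|$ for the total mass.

**Lemma 1 (Annotating a measure).** *For any $\rho$ determined by the log, $\rho V$ can be estimated within the budget with conditional expected error at most $\eta|\rho|$.*

The rule samples states from $\rho/|\rho|$ and actions from $\pi_e$, and sends them to the source attaining $\eta$. Thus one batch from one source suffices for (2). Taking $\rho$ to be the point mass at $s_1$ gives $\mathcal R\le\eta$.

### 5.2 Stopping at Rarely Logged States

Define
$$q(s)=\frac12\min_{a:\,\pi_e(a|s)>0}\frac{\pi_b(a|s)}{\pi_e(a|s)}\le\frac12 .$$
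Independently mark each logged visit to $(s,a)$ as *usable* with probability $q(s)\pi_e(a|s)/\pi_b(a|s)$. A visit to $s$ is then usable with probability $q(s)$. Given that it is usable, its outcome has the target policy's law, which we denote by $P(\cdot|s)$. Applying (1) to the minimizing action gives
$$d(s)\le2C\mu(s)q(s).\tag{4}$$

Now run the empirical model of the usable outcomes until it first reaches a state with fewer than four usable visits. Let $\rho$ be the sub-probability law of that state. Estimate $v$ by the expected reward collected before stopping, plus the annotation estimate of $\rho V$.

**Proposition 1 (Stopped empirical model).** *This estimator satisfies $\mathbb E|\hat v-v|\lesssim\sqrt\alpha+\eta D\alpha$.*

Appendix A proves Lemma 1 and Proposition 1.

### 5.3 Stopping at Large Weights

To gain the logarithm, we continue through rarely logged states by importance sampling. Fix $b\ge e^2$ and set
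$$\Lambda=64\log(eD),\qquad\beta=192\alpha,\qquad\tau=b^2\beta .$$

1. **Anchors.** Split the log into two halves of $\lfloor n/2\rfloor$ episodes. In the first half, let $U_1(s)$ and $U_0(s)$ count the usable and unusable visits to $s$. Call $s$ an *anchor* if $U_1(s)\ge\Lambda$, and set $m_j(s)=\lfloor U_j(s)/4\rfloor$.

2. **Excursions.** In the second half, retain the first $m_j(s)$ visits of type $j$ at each anchor $s$, each with its continuation up to the next anchor or $\bot$. Call these pieces *excursions*. At an anchor, put $m(s)=m_1(s)$. At any other state, let $N(s)$ count the retained excursions through $s$, and put $m(s)=q(s)N(s)$.

3. **Flow.** Start with $f(s_1)=1$ and proceed by layers. Let $w(s)=f(s)/m(s)$, with $0/0=0$. If $w(s)>\tau$, stop the flow and set $\rho(s)=f(s)$. Otherwise set $\rho(s)=0$, and let each retained usable transition from $s$ carry weight $w(s)$. The flow $f(s')$ is the total weight arriving at $s'$.

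4. **Estimate.** Sum the rewards of these transitions times their weights, add the annotation estimate of $\rho V$, and project onto $[0,1]$.

If $s_1$ is not an anchor, or if Step 2 finds too few visits, output zero.

**Proposition 2 (Stopped importance flow).** *If $D^{-2}\le\alpha\le1/(12\Lambda)$, then*
$$\mathbb E|\hat v-v|\lesssim\sqrt\alpha+b\,\alpha\sqrt{D\Lambda}+\frac{\eta D\alpha}{\log b}.$$

The main step is that the relative entropy of the flow with respect to $d$ grows by only $O(\alpha)$ per state. Each unit of stopped flow accounts for about $\log b$ of this entropy, so little flow is stopped. Appendix B gives the proof.

## 6 Unknown Propensities

We next consider the other standard offline data model. For each layer $h$ independently, we observe $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$. The distributions $\mu_h$ are unknown and arbitrary subject to (1). Let $\mathcal R_{\rm ind}$ be the minimax error without annotations.

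**Theorem 2 (Minimax error with unknown propensities).** *For all $n\ge1$, $S\ge4$, $A\ge2$, $H\ge2$ and $C\ge4$,*
$$\mathcal R_{\rm ind}\asymp\min\Big\{1,\ \sqrt{\frac Cn}+\frac{CSAH}{n\log(SAH)}\Big\}.$$

The upper bound extends the one-step rate of [10, 11], in absolute error, to every horizon and coverage level. Applying a one-step polynomial correction at every layer would multiply its large coefficients $H$ times. Our estimator instead shares one logarithmic correction allowance among the rarely logged pairs on a path. Appendix D gives the proof.

## 7 Conclusion

Over long horizons, the minimax OPE error consists of a sampling term and a term caused by gaps in the log. An annotation budget multiplies the second term by $\eta$. This gain is attained by annotating the states at which an importance flow is stopped.

**Limitations and future work.** The results concern worst-case absolute error in tabular models, so they leave room for the instance-specific gains from mixing sources studied in [1]. Theorem 1 leaves open the narrow window noted in §4 and horizons shorter than logarithmic. We do not determine the sharp logarithmic factor for long episodes with unknown propensities.

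## Appendix A. Residual Measures and Empirical Models

Let $U$ be Poisson, or a sum of independent Bernoulli variables, with mean $\lambda$. Then $\mathbb Et^U\le e^{-(1-t)\lambda}$ for $t\in[0,1]$. Integration and Markov's inequality give
$$\mathbb E\frac1{1+U}\le\frac1\lambda,\qquad \Pr(U<4)\le8e^{-\lambda/2},\qquad\Pr(U<\lambda/2)\le e^{-\lambda/8}.\tag{5}$$

Put $\sigma^2(s)=\operatorname{Var}_{P(\cdot|s)}(r+V(s'))$, and let $d(\cdot|z)$ be the target occupancy started from $z$. By the law of total variance, $\sum_sd(s|z)\sigma^2(s)$ is the variance of the return from $z$. Hence
$$\sum_sd(s|z)\sigma^2(s)\le\tfrac14 .\tag{6}$$

### A.1 Proof of Lemma 1

If $\eta=1$ or $\rho=0$, output zero. Otherwise the best source allows $m=\lfloor\kappa/c_k\rfloor\ge\kappa/(2c_k)$ queries. Query independent pairs with $s\sim\rho/|\rho|$ and $a\sim\pi_e(\cdot|s)$, and multiply the average answer by $|\rho|$. The expected error is at most $|\rho|\big(\delta_k+1/(2\sqrt m)\big)\le\eta|\rho|$. ∎

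### A.2 Second Moments of an Empirical Model

**Lemma 2.** *Consider a layered Markov reward process with a fixed root, occupancy $d$, returns in $[0,1]$ and value $v$. In each layer in turn, numbers $M(x)\in\{4,5,\dots,\infty\}$ are revealed. Each node $x$ then receives $M(x)$ outcomes which, given everything revealed so far, are independent and have their true laws.*

*Let $\tilde P$ use the empirical law at each node, or the true law if $M(x)=\infty$. Let $\tilde d,\tilde v$ be its occupancy and value. If $d(x)\,\mathbb E[1/M(x)]\le\gamma$ for every $x$, then $\mathbb E\tilde d=d$ and*
$$\operatorname{Var}\tilde d(x)\le4\gamma d(x),\qquad\mathbb E\frac{\tilde d(x)^2}{M(x)}\le4\gamma d(x),\qquad\mathbb E(\tilde v-v)^2\le\gamma .$$

*Proof.* Let $u(x)=\mathbb E[\tilde d(x)^2/M(x)]$. Telescoping gives
$$\tilde v-v=\sum_x\tilde d(x)\,\big[(\tilde P-P)(r+V)\big](x).$$
The summands are centered and orthogonal, so $\mathbb E(\tilde v-v)^2=\sum_xu(x)\sigma^2(x)$.

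We prove $u\le4\gamma d$ by induction over layers. Apply the same identity to the reward that pays one on entering $z$. Only earlier layers contribute. We obtain $\mathbb E\tilde d(z)=d(z)$, and the induction hypothesis and the law of total variance give $\operatorname{Var}\tilde d(z)\le4\gamma d(z)(1-d(z))$. Since $M(z)\ge4$,
$$u(z)\le2d(z)^2\,\mathbb E[1/M(z)]+\tfrac12\operatorname{Var}\tilde d(z)\le4\gamma d(z).$$
The bound for $\tilde v$ now follows from (6). ∎

### A.3 Proof of Proposition 1

The usable count $U(s)$ is binomial with mean $\lambda(s)=n\mu(s)q(s)$, and $d\le2\alpha\lambda$ by (4). Set $M=U$ if $U\ge4$, and $M=\infty$ otherwise. In each layer, reveal the states and marks before the actions and outcomes. By (5), Lemma 2 applies with $\gamma=4\alpha$.

Let $v^*$ be the estimator with the exact value of $\rho V$. Its error is the telescoping sum above, with $\tilde d$ replaced by the smaller occupancy of the stopped process. Hence $\mathbb E(v^*-v)^2\lesssim\alpha$. By Cauchy–Schwarz and (5),
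$$\mathbb E|\rho|\le\sum_s\mathbb E\big[\tilde d(s)\mathbf 1\{U(s)<4\}\big]\lesssim\sum_s\alpha\sqrt{\lambda(s)^2+\lambda(s)}\;e^{-\lambda(s)/4}\lesssim D\alpha .$$
Lemma 1 completes the proof. ∎

## Appendix B. Analysis of the Stopped Importance Flow

Sections B.1–B.4 assume the conditions of Proposition 2.

### B.1 Independent Excursions

Let $n'=\lfloor n/2\rfloor\ge n/3$ and $\lambda_j(s)=\mathbb EU_j(s)$. Then $\lambda_0\ge\lambda_1$, and $d\le6\alpha\lambda_1$ by (4). Chernoff bounds show that the following holds in both halves with probability at least $1-1/D$:

- every count with mean at least $\Lambda/2$ is within a factor of two of its mean;
- every other count is less than $\Lambda$.

Condition on a first half with these properties. The root is an anchor, since $\lambda_1(s_1)\ge1/(6\alpha)\ge2\Lambda$. Moreover,
$$2\le\frac{\lambda_j(s)}{16}\le m_j(s)\le\frac{\lambda_j(s)}2\ \text{ at anchors},\qquad d(s)\le12\alpha\Lambda\ \text{ elsewhere}.\tag{7}$$

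Generate the second half as follows. For each anchor $s$ and type $j$, prepare an infinite stack of independent excursions with the appropriate law. Whenever an episode reaches an anchor, draw its mark and take the next excursion from the corresponding stack. The Markov property shows that this produces the correct law.

We analyze the estimator that uses the first $m_j(s)$ excursions of each stack. These excursions are independent. By (7), this estimator equals the actual one whenever the second half also has the two listed properties. The exceptional events add at most $1/D\le\sqrt\alpha$ to the risk.

Define a *reduced system* that launches one fewer usable excursion from each anchor. For a non-anchor $z$, let $N^\circ(z)$ be its count in this system, and put $\nu(z)=\mathbb EN^\circ(z)$. Classifying logged visits by the last anchor before $z$ gives
$$n'\mu(z)=\sum_{s\text{ anchor}}\ \sum_{j}\lambda_j(s)\Pr(\text{an excursion of type }(s,j)\text{ visits }z).$$
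Hence $\nu(z)\ge n'\mu(z)/32$. Together with (4) and (7), this yields
$$d(s)\le\beta m(s)\ \text{ at anchors},\qquad d(s)\le\beta q(s)\nu(s)\ \text{ elsewhere}.\tag{8}$$

### B.2 Expected Weights

Let $F\ge f$ be the flow obtained when nothing is stopped. Given the past, a state $s$ sends expected flow $F(s)P(s'|s)$ to $s'$. Therefore $\mathbb EF=d$.

Flows and counts are dependent, and the next lemma controls this dependence. Let $\mathbf N_h,\mathbf N_h^\circ$ be the count vectors on the non-anchors of layer $h$. Let $\mathbf 1_z$ be the unit vector at $z$, or zero if $z$ is an anchor.

**Lemma 3.** *For $z\in\mathcal S_h$ and every nonnegative, coordinatewise nonincreasing function $G$,*
$$\mathbb E[F(z)G(\mathbf N_h)]\le d(z)\,\mathbb EG(\mathbf N_h^\circ+\mathbf 1_z).$$

*Proof.* The case $h=1$ is immediate. Let $z\in\mathcal S_{h+1}$. Write $T^\circ\mathbf x$ for the random next count vector of the reduced system, given the vector $\mathbf x$ in layer $h$. The function $G'(\mathbf x)=\mathbb EG(T^\circ\mathbf x+\mathbf 1_z)$ is nonincreasing.

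Condition on everything up to arrival at layer $h$, and single out one excursion leaving a state $s$. Suppose its transition is usable and leads to $z$. Then $\mathbf N_{h+1}$ equals $\mathbf 1_z$ plus the arrivals of all other excursions. Those arrivals are independent of the selected transition and stochastically dominate $T^\circ(\mathbf N_h-\mathbf 1_s)$. Summing over the selected excursion gives
$$\mathbb E[F(z)G(\mathbf N_{h+1})]\le\sum_{s\in\mathcal S_h}P(z|s)\,\mathbb E\big[F(s)\,G'\big((\mathbf N_h-\mathbf 1_s)_+\big)\big].$$
By induction, the right side is at most
$$\sum_sP(z|s)d(s)\,\mathbb EG'(\mathbf N_h^\circ)=d(z)\,\mathbb EG(\mathbf N_{h+1}^\circ+\mathbf 1_z).\qquad∎$$

At a non-anchor $s$, take $G=1/\max\{1,N(s)\}$. Then (5) gives $\mathbb Ew(s)\le d(s)/(q(s)\nu(s))$. At an anchor, $\mathbb Ew(s)\le d(s)/m(s)$. By (8),
$$\mathbb Ew(s)\le\beta\qquad\text{for every }s.\tag{9}$$

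### B.3 Entropy and Stopped Mass

**Lemma 4.** *For every $b\ge e^2$, we have $\mathbb E|\rho|\lesssim\beta D/\log b$.*

*Proof.* States with $d(s)=0$ almost surely receive no flow, and we omit them. Write $f^\circ=f-\rho$ for the continuing flow, and define
$$\Psi_h=\sum_{s\in\mathcal S_h}f(s)\log\frac{f(s)}{d(s)},\qquad\bar f(z)=\sum_{s\in\mathcal S_h}f^\circ(s)P(z|s),$$
with $\mathcal S_{h+1}=\{\bot\}$ when $h=H$. Let $\mathbb E_h$ denote expectation given everything up to arrival at layer $h$.

Under $\mathbb E_h$, the flow $f(z)$ is a sum of independent variables $X_i\in\{0,w_i\}$, one for each departing excursion, and has mean $\bar f(z)$. Jensen's inequality, applied to the other summands, gives
$$\mathbb E_h[X_i\log f(z)]\le\mathbb E_h[X_i]\,\log\big(w_i+\bar f(z)\big).$$
In the next display, $s$ ranges over the states of layer $h$ with $f^\circ(s)>0$:
$$\begin{aligned}
\mathbb E_h\Psi_{h+1}-\sum_sf(s)\log\frac{f(s)}{d(s)}
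&\le\sum_{s,z}f(s)P(z|s)\log\frac{(w(s)+\bar f(z))\,d(s)}{f(s)\,d(z)}\\
&\le\sum_{s,z}\big(w(s)+\bar f(z)\big)\frac{d(s)P(z|s)}{d(z)}-\sum_sf(s)\\
&\le\sum_{s,z}w(s)\frac{d(s)P(z|s)}{d(z)} .
\end{aligned}$$
The second inequality uses $\log x\le x-1$. The third uses $\sum_sd(s)P(z|s)\le d(z)$ and $\sum_z\bar f(z)=\sum_sf(s)$. By (9), the last expression has expectation at most $\beta S$.

Now sum over $h$. We have $\Psi_1=0$, $\Psi_{H+1}\ge f(\bot)-1$, and $\mathbb Ef(\bot)=1-\mathbb E|\rho|$. Therefore
$$\mathbb E\sum_s\rho(s)\Big(\log\frac{f(s)}{d(s)}-1\Big)\le\beta D.\tag{10}$$

Call a non-anchor *sparse* if $N(s)<\nu(s)/b$. At a stopped state that is not sparse, (8) gives $f(s)>b^2\beta m(s)\ge b\,d(s)$.

At any stopped state, the summand in (10) is at least $-d(s)$. By (5) and (8),
$$d(s)\Pr(s\text{ is sparse})\le\beta\nu(s)e^{-\nu(s)/8}\le3\beta .$$
Thus the expected flow stopped at non-sparse states is at most $4\beta D/(\log b-1)$.

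For the sparse states, Lemma 3 gives
$$\mathbb E[F(s)\mathbf 1\{s\text{ is sparse}\}]\le d(s)\Pr\Big(1+N^\circ(s)<\frac{\nu(s)}b\Big)\le\beta\nu(s)e^{-\nu(s)/8}\,\mathbf 1\{\nu(s)>b\}\lesssim\frac\beta b .$$
Summing over $s$ completes the proof. ∎

### B.4 Proof of Proposition 2

Let $v^*$ be the unprojected estimator with the exact value of $\rho V$. Telescoping gives
$$v^*-v=\sum_{s:\,w(s)\le\tau}\Big[w(s)\sum_{\text{usable departures from }s}\big(r+V(s')\big)-f(s)V(s)\Big].$$
Within a layer, the summands are conditionally centered and independent. At an anchor, the conditional variance is $f^\circ w\sigma^2$. Elsewhere it is at most $f^\circ w(\sigma^2+1)$. By (7),
$$\mathbb E(v^*-v)^2\le\sum_s\mathbb E[f^\circ(s)w(s)]\,\sigma^2(s)+12\tau\alpha\Lambda D.\tag{11}$$

To bound the first sum, run the flow on the same excursions with the smaller threshold $\tau_0=e^4\beta$. Call its continuing flow $f_0^\circ$ and its residual measure $\rho_0$. If $w(s)>2\tau_0$, then $F(s)\ge2\tau_0m(s)\ge2f_0^\circ(s)$. In all cases, therefore,
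$$f^\circ w\le2\tau_0F+2\tau(F-f_0^\circ).$$
The linear recursion for expected flows gives $\mathbb E(F-f_0^\circ)(s)=\sum_z\mathbb E\rho_0(z)\,d(s|z)$. By (6), and Lemma 4 with $b=e^2$, the first sum in (11) is at most
$$\tfrac12\tau_0+\tfrac12\tau\,\mathbb E|\rho_0|\lesssim\alpha+\tau\alpha D .$$
Hence $\mathbb E(v^*-v)^2\lesssim\alpha+b^2\alpha^2D\Lambda$. Lemmas 1 and 4 bound the annotation error by $O(\eta D\alpha/\log b)$. ∎

### B.5 Proof of the Upper Bound in Theorem 1

We already know that $\mathcal R\le\eta$. Put $W=D\eta^2/\log(eD)$.

- If $W\le e^8$ or $\alpha<D^{-2}$, Proposition 1 gives (2).
- If $\alpha>1/(12\Lambda)$, then $D\alpha/\log(e+W)\gtrsim D/\log^2(eD)\gtrsim1$, so $\mathcal R\le\eta$ suffices.
- Otherwise, apply Proposition 2 with $b=W^{1/4}$. Then $b\alpha\sqrt{D\Lambda}=8\eta D\alpha/b$ and $\log b\asymp\log(e+W)$, which gives (2). ∎

## Appendix C. Lower Bound for Logged Episodes

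Put $\theta=\eta/32$. For $0\le t\le1/32$, the Kullback–Leibler (KL) divergence between Bernoulli laws with means $\frac12\pm t$ is at most $17t^2$.

### C.1 Removing the Annotations

**Lemma 5.** *Consider two priors on environments satisfying (1), with common policies, under which $v=\frac12+\Delta$ and $v=\frac12-\Delta$ respectively. Suppose that each $Q(s,a)$ is either always zero or always within $\theta$ of $\frac12$. If the two laws of the log are within total variation $\frac12$, then $\mathcal R\ge\Delta/4$.*

*Proof.* At pairs with $Q\equiv0$, let every source answer zero. At other pairs, sources with $\delta_k\ge\theta$ return fair coin flips, and the remaining sources return Bernoulli$(Q(s,a))$ draws.

Each source of the second kind has $c_k\ge\kappa\eta^2/4$, so together they receive at most $4/\eta^2$ queries. Each of their answers has KL divergence at most $4\theta^2$ from a fair coin. By the chain rule and Pinsker's inequality, replacing these answers by fair coins changes the law of any adaptive transcript by less than $0.09$ in total variation.

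After this replacement, the answers carry no information beyond the log. The two original transcript laws are therefore within $0.68$. The sum of the two Bayes risks is at least $2\Delta(1-0.68)$. ∎

In both constructions below, the target always plays an action called *go*. A second action is called *off*, and further actions are unused copies of it. A *sink* gives no further reward, and the behavior policy always plays *go* there.

For the first construction, the behavior policy plays *go* at $s_1$ with probability $1/C$. This action pays a Bernoulli$(\frac12\pm t)$ reward, where $t=\min\{\theta,\sqrt\alpha/8\}$. The action *off* pays zero, and both lead to the sink. The KL divergence of the logs is at most $17t^2/\alpha\le17/64$. Pinsker's inequality and Lemma 5 give
$$\mathcal R\gtrsim\min\{\eta,\sqrt\alpha\}.\tag{12}$$

### C.2 Chains with Hidden Signs

Set
$$J=\lceil4\log(e+D\eta^2)\rceil,\quad T=\Big\lfloor\frac{H-2}{J+1}\Big\rfloor,\quad M_0=\Big\lfloor\frac{S-2}2\Big\rfloor,\quad M=M_0T,\quad p=\frac{\min\{\alpha,1/M\}}{36}.$$
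The assumption on $H$ gives $J+3\le4\log(e+S\eta^2)+4\log H+4\le H$. Hence $T\ge1$ and $D/J\lesssim M\le D$.

Every layer contains a *hub*, with $s_1$ as the first one. Every later layer also contains a sink. Starting at layer 2, form $T$ consecutive blocks of $J+1$ layers. Each block contains $M_0$ *chains*. At each of its $J+1$ stages, a chain has two states $y\in\{\pm1\}$. Chain $i$ has hidden signs $\xi_{i1},\dots,\xi_{iJ}$ and $\zeta_i$.

The dynamics are as follows. Unspecified rewards are zero.

- At a hub just before a block, *go* enters the $+1$ state of each chain with probability $p$.
- At a hub, *off* enters each chain state of the next layer with probability $8p/C$.
- All remaining probability at a hub leads to the next hub. The last hub pays a Bernoulli$(\frac12)$ reward under either action.
- At stage $j\le J$ of chain $i$, *go* sends $y$ to $y\xi_{ij}$.
- At stage $J+1$, *go* pays a Bernoulli$(\frac12+\theta y\zeta_i)$ reward and enters the sink.
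- In a chain, *off* returns to the hub.

The behavior policy plays *go* with probability $2/C$ at hubs and $\frac12$ in chains. Every $Q$-value outside the sink is within $\theta$ of $\frac12$.

**Coverage.** A logged episode at a hub enters a given chain with probability at most $18p/C$. It remains in the chain with probability $\frac12$ per step. Thus each stage of a chain has behavior occupancy at most $36p/C$. Counting current chains and absorption through earlier chains, the episode is away from the hub with probability at most $36Mp/C\le\frac14$.

It follows that $\mu(\text{hub},\textit{go})\ge1/C$. Each chain state $s$ satisfies
$$\mu(s,\textit{go})\ge\frac12\cdot\frac12\cdot\frac{8p}C\cdot\frac12=\frac pC,\qquad d(s)\le p .$$
Coverage of the sink follows by summing over the pairs that lead to it. Thus (1) holds.

**Priors.** Under the prior indexed by $\omega\in\{\pm1\}$, draw the $\xi_{ij}$ independently and uniformly, and set $\zeta_i=\omega\prod_j\xi_{ij}$. Then $v=\frac12+\omega\Delta$, where
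$$\Delta=\theta\big(1-(1-M_0p)^T\big)\ge\frac{\theta Mp}2\gtrsim\eta\min\Big\{1,\frac{D\alpha}J\Big\}.\tag{13}$$

### C.3 Indistinguishability of the Logs

Call a chain *revealed* if *go* is logged at each of its first $J$ stages. Fix one chain. Let $Y_j$ count the episodes at stage $j$, and let $G_j$ count those that play *go*. Let $E_j$ be the event that $G_1,\dots,G_{j-1}\ge1$, and put $u_j=\mathbb E[Y_j\mathbf 1_{E_j}]$. Then
$$\Pr(E_{j+1})\le\mathbb E[G_j\mathbf 1_{E_j}]=u_j/2 .$$
The count $Y_{j+1}$ is $G_j$ plus the arrivals from the hub. Given the past, these arrivals are independent of $G_j$ and have mean at most $18np/C\le\frac12$. Consequently,
$$u_{j+1}\le\tfrac12u_j+\tfrac12\Pr(E_{j+1})\le\tfrac34u_j .$$
Since $u_1\le\frac12$, the expected number of logged rewards from revealed chains is at most $M(3/4)^J\le\eta^{-2}$.

Let $Z$ be the log with all chain rewards deleted. Its law does not depend on $\omega$. Its likelihood involves only those $\xi_{ij}$ at which *go* was logged, so the other signs remain independent and uniform given $Z$.

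Given $Z$, the signs $\zeta_i$ of unrevealed chains are therefore independent and uniform under both priors. Their rewards carry no information about $\omega$. Each reward from a revealed chain contributes at most $17\theta^2$ to the conditional KL divergence. The KL divergence of the full logs is thus at most $17\theta^2/\eta^2=17/1024$.

Lemma 5 gives $\mathcal R\ge\Delta/4$. Combining (12) and (13) proves (3). ∎

## Appendix D. Proof of Theorem 2

In this appendix, $D$ denotes $SAH$.

### D.1 Correction Weights

**Lemma 6.** *There are a universal constant $c$ and functions $\phi_k$ on the nonnegative integers, $k\ge1$, with the following properties.*

1. *$\phi_k(N)=0$ for $N<4$, and $|\phi_k(N)|\le e^{ck}$ for all $N$.*
2. *For $N\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$, the numbers $p_k(\lambda)=\mathbb E\phi_k(N)$ form a probability distribution on $k\ge1$ with mean at most $1+c/\lambda$.*

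*Proof.* The function $\psi(y)=\sin^{12}(y)/y^5$ is odd and entire. Hence
$$G(y^2)=1-\frac{\int_0^y\psi}{\int_0^\infty\psi}$$
defines an entire function $G$. Near zero, $G(u)=1+O(u^4)$. On $[0,\infty)$, it decreases from $1$ to $0$ and is $O(u^{-2})$ at infinity. Integrating first along the real axis and then vertically gives $|G(y^2)|\lesssim e^{12|\operatorname{Im}y|}$.

Define $g_k$ by
$$e^zG(kz)=\sum_{N\ge0}g_k(N)\frac{z^N}{N!}.$$
Then $\mathbb Eg_k(N)=G(k\lambda)$, and $g_k(N)=1$ for $N<4$. For $N\ge4$, apply Cauchy's formula on the circle $z=Ne^{it}$:
$$|g_k(N)|\lesssim\frac{N!\,e^N}{N^N}\int_{-\pi}^\pi e^{-2N\sin^2(t/2)+12\sqrt{kN}\,|\sin(t/2)|}\,dt\lesssim e^{36k}\sqrt N\int_{-\pi}^\pi e^{-N\sin^2(t/2)}\,dt\lesssim e^{36k}.$$

Take $\phi_k=g_{k-1}-g_k$. Then $p_k(\lambda)=G((k-1)\lambda)-G(k\lambda)$ is a probability distribution. Its mean is $\sum_{k\ge0}G(k\lambda)\le1+\lambda^{-1}\int_0^\infty G$. ∎

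### D.2 Upper Bound

We may assume $D\alpha\le\log D$, which implies $H\le D\lesssim n^2$. From each layer, extract two independent samples of sizes $\mathrm{Poi}(n/4)$. The data run out with probability at most $He^{-n/6}\lesssim\sqrt\alpha$. We project the final estimate onto $[0,1]$, so it suffices to analyze the Poisson model.

Treat state-action pairs as nodes. Append to each observed next state an independent action from $\pi_e$, and add a root with the known law $\pi_e(\cdot|s_1)$. The two counts $U(x),N(x)$ are independent $\mathrm{Poi}(\lambda(x))$ variables with $d(x)\le4\alpha\lambda(x)$. Data at different nodes are independent. Nodes with $d(x)=0$ are never reached and can be omitted.

Call $x$ *light* if $U(x)<4$. Let $\tilde P$ use the first-sample empirical law at non-light nodes and the true law at light nodes. Let $\hat P$ agree with $\tilde P$, except that it uses the second-sample empirical law at light nodes with $N(x)\ge4$. By (5), Lemma 2 applies to both models with $\gamma\lesssim\alpha$.

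Fix an integer $L\ge1$. For a path with light nodes $x_1,\dots,x_j$, define
$$\Phi=\sum_{\substack{k_1,\dots,k_j\ge1\\k_1+\dots+k_j\le L}}\ \prod_{i=1}^j\phi_{k_i}(N(x_i)),$$
with $\Phi=1$ if $j=0$. The estimator is
$$\hat v=\mathbb E_{\text{path}\sim\hat P}[\Phi\cdot\text{return}].$$
It is computable from the data, because $\Phi=0$ on any path that uses an unknown true law. Lemma 6 gives $|\Phi|\le B:=(2e^c)^L$.

**Bias.** Condition on the first sample. By independence across nodes, the mean of $\hat v$ has the following description. Draw a path from $\tilde P$, and give each light node $x$ on it an independent cost with law $p_k(\lambda(x))$. Count the return only if the total cost is at most $L$.

By Markov's inequality, this mean differs from $\tilde v$ by at most
$$\frac1L\sum_x\tilde d(x)\,\mathbf 1\{U(x)<4\}\Big(1+\frac c{\lambda(x)}\Big).$$
Since $\tilde d(x)$ depends only on earlier layers, it is independent of $U(x)$. By (5), the expression has expectation $O(D\alpha/L)$. Lemma 2 also gives $\mathbb E|\tilde v-v|\lesssim\sqrt\alpha$.

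**Variance.** Resampling the second-sample data at a light node $x$ changes $\hat v$ by at most $2B\hat d(x)$. Here $\hat d(x)$ is the occupancy under $\hat P$, which depends only on earlier layers. The Efron–Stein inequality, Lemma 2 and (5) give
$$\mathbb E\operatorname{Var}(\hat v\mid\text{first sample})\lesssim B^2\sum_x\alpha^2\big(\lambda(x)^2+\lambda(x)\big)e^{-\lambda(x)/2}\lesssim B^2D\alpha^2 .$$

Choose $L\asymp\log D$ with $B\lesssim D^{1/4}$. The total error is $O(\sqrt\alpha+D\alpha/\log D+D^{3/4}\alpha)$, which proves the upper bound.

### D.3 Lower Bound

The construction for (12) also applies in this data model and gives $\mathcal R_{\rm ind}\gtrsim\min\{1,\sqrt\alpha\}$. This suffices when $D$ is bounded. We may therefore assume that $M=(S-2)A(H-1)\asymp D$ exceeds a large constant.

**Moment matching.** Put $J=\lceil2\log M\rceil$, $u=1/(176J)$ and $I=[u,J/16]$. No polynomial of degree $J$ approximates $u/\lambda$ within $\frac18$ on $I$. Indeed, such a polynomial would be bounded by $\frac98$ and would fall by at least $\frac14$ between $u$ and $2u$. Markov's polynomial inequality, $\|g'\|_\infty\le2J^2\|g\|_\infty/|I|$, limits this fall to $\frac9{40}$.

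By Hahn–Banach duality, there are probability measures $X_\pm$ on $I$ with equal moments through degree $J$ and $\int(u/\lambda)\,d(X_+-X_-)\ge\frac14$. Set $\nu_\pm=(u/\lambda)X_\pm$. These are sub-probability measures whose moments of orders $1,\dots,J+1$ agree, and whose masses differ by at least $\frac14$.

Under prior $\omega\in\{\pm\}$, draw $M$ independent pairs $(\lambda_x,y_x)$ from
$$\tfrac12\nu_\omega\otimes\delta_1+\tfrac12\nu_{-\omega}\otimes\delta_0,$$
placing the remaining mass at $(u,0)$. Then $\mathbb E\lambda_x\le2u$, and the two means of $y_x$ differ by at least $\frac18$.

Suppose that we observe $\mathrm{Poi}(\lambda_x)$ copies of $y_x$. The probability of no observation is the same under both priors. For each positive count $k$, expand $e^{-\lambda}\lambda^k/k!$ in powers of $\lambda$. Terms of degree at most $J+1$ cancel between the priors. The total variation for one $x$ is therefore at most
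$$\sum_{m>J}\frac{(J/8)^m}{m!}\le\sum_{m>J}(e/8)^m\le e^{-J}.$$
For all $M$ coordinates together, it is at most $1/M$.

**Embedding.** The risk is nonincreasing in $n$. It thus suffices to prove $\mathcal R_{\rm ind}\gtrsim M\alpha u$ for $n\ge100CMu$, because this bound is of constant order at the smallest such $n$.

Put $p=\alpha u/5$, so that $Mp\le1/500$. The root is a hub. Each later layer has a hub, a sink and $S-2$ other states. At a hub, the target plays a fixed action. This action enters each of the next layer's $S-2$ other states with probability $Ap$, and otherwise enters the next hub. At those states the target is uniform. Each of their $M$ pairs $x$ pays $y_x$ and leads to the sink, or to $\bot$ in the last layer. The target plays a fixed action at the sink, and all other rewards are zero.

We have $p/2\le d(x)\le p$ and $v=\sum_xd(x)y_x$. The two prior means of $v$ therefore differ by at least $Mp/16$, while each prior standard deviation is at most $p\sqrt M/2$.

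In each layer, give $x$ sampling intensity $\lambda_x$, and give the target pairs at the hub and sink intensity $2n$ each. Give the root pair intensity $4n$. Let $\mu_h$ be the normalized intensities. With prior probability at least $0.99$, we have $\sum_x\lambda_x\le n$. On this event, $\mu_h(x)\ge u/(5n)=p/C$, and the hub and sink pairs have probability at least $\frac25$. Thus (1) holds.

Poisson samples with these intensities supply $n$ independent draws from every $\mu_h$, except with probability at most $He^{-n}$. This probability tends to zero as $M$ grows. The hub and sink observations are independent of the others and have the same law in every instance. Hence the two Poisson experiments are within total variation $1/M$.

Suppose an estimator had risk at most $c'Mp$ for a sufficiently small constant $c'$. Threshold it at the midpoint of the two prior means. By the Markov and Chebyshev inequalities, this test would identify $\omega$ with probability at least $0.9$ under each prior. That contradicts the total variation bound. Therefore $\mathcal R_{\rm ind}\gtrsim Mp\asymp D\alpha/\log D$. ∎
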